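# A One-Limit Proof of the Gradient-Following Theorem for REINFORCE Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article gives a short proof of the theorem of Williams (1992) that REINFORCE algorithms follow, on average, the gradient of expected reinforcement. The usual proof has two parts, one showing that the reinforcement term has the gradient as its mean and one showing that the baseline term has mean zero. Here both are replaced by one exact formula for a finite change of a weight, followed by one passage to the limit. The proof covers arbitrary feedforward networks, discrete or continuous outputs, outputs of probability zero, and baselines that are only conditionally independent of the output. It even applies to a unit for which both parts of the usual proof are false. The episodic theorem follows from the same calculation.

**Keywords.** Reinforcement learning, connectionist networks, policy gradient, reinforcement baseline

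## 1. Introduction

A REINFORCE algorithm adjusts each weight of a stochastic network using only a broadcast reinforcement signal, a baseline, and quantities available at that weight's own unit. The main theorem of Williams (1992) says that these local adjustments, on average, move the whole network uphill in expected reinforcement. His proof goes through three facts and two lemmas.

The shortest later proof known to us has two parts. The first is the likelihood-ratio identity (Glynn, 1990), which Schulman, Heess, Weber, and Abbeel (2015) and Young (2020) prove for networks. The second shows that the eligibility has conditional mean zero, so that the baseline contributes nothing (Schulman et al., 2015; Han & Hu, 2026). Each part exchanges a derivative with a sum or integral.

The proof given here has one part. Changing a weight only moves probability from some outputs of a unit to others, so the resulting gain is the same whatever baseline the reinforcement is measured from. Dividing this gain by the size of the change and taking the limit gives the theorem, with the baseline already in place. The ingredients have precedents, the closest being Tokui and Sato (2016) and Schulman et al. (2015), and these are credited in Section 6.

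## 2. Networks of stochastic units

Consider a finite feedforward network with weight matrix $\mathbf W$. Unit $i$ has its own weight vector $\mathbf w^i=(w_{ij})_j$. It receives an input $\mathbf x^i$, made up of external inputs and outputs of earlier units, and uses fresh randomness to draw an output $y_i$ from the mass function $g_i(\xi,\mathbf w^i,\mathbf x^i)$. For a continuous-valued unit, $g_i$ is a density and every sum over $\xi$ below is an integral.

On each *trial* the environment draws the external input from a fixed distribution, independently of the past. It then draws the reinforcement $r$ from a fixed conditional distribution given the network's input and output. The performance measure is $E\{r\mid\mathbf W\}$, and its gradient is the vector of its partial derivatives. All probabilities are conditional on the current $\mathbf W$, whether or not this is shown.

## 3. Expected reinforcement as seen by one unit

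Fix a weight $w_{ij}$, and write $x=\mathbf x^i$ and $y=y_i$. Let $u$ be the list of random numbers used in a trial by the environment and by all units other than $i$ (see Note 1). Since the network is feedforward, $u$ determines $x$. It also determines the reinforcement $R(\xi)$ that would follow if unit $i$ emitted $\xi$, so that $r=R(y)$. None of this involves $w_{ij}$.

Now add $h$ to $w_{ij}$. Let $g_h(\xi)$ denote the resulting value of $g_i$ at input $x$, and $J(h)$ the resulting expected reinforcement. Averaging first over the unit's output and then over $u$ gives

$$J(h)=E\sum_\xi R(\xi)\,g_h(\xi).\tag{1}$$

We also put

$$e(\xi)=\frac{\partial \ln g_h(\xi)}{\partial h}\bigg|_{h=0},$$

with $e(\xi)=0$ where $g_0(\xi)=0$. The *characteristic eligibility* of $w_{ij}$ is $e_{ij}=e(y)$.

## 4. The theorem for REINFORCE algorithms

A *REINFORCE algorithm* changes each weight after each trial by

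$$\Delta w_{ij}=\alpha_{ij}(r-b_{ij})\,e_{ij}.$$

The rate $\alpha_{ij}\ge0$ is determined by $\mathbf w^i$ and the trial number. The baseline $b=b_{ij}$ may be any random variable that is conditionally independent of $y_i$ given $\mathbf W$ and $\mathbf x^i$.

Williams leaves implicit the conditions under which the means exist and the sums may be differentiated. We state them, for each weight and all $h$ in some open interval about $0$:

**(a)** The reinforcement is integrable for each $h$, and $re(y)$ and $be(y)$ are integrable at the current weights.

**(b)** For almost all $(u,\xi)$, the function $h\mapsto g_h(\xi)$ is differentiable at $0$.

**(c)** There is a random function $M$ with $E\sum_\xi M(\xi)<\infty$ such that $|R(\xi)-b|\,|g_h(\xi)-g_0(\xi)|\le |h|\,M(\xi)$.

**Theorem 1.** Every REINFORCE algorithm satisfies

$$E\{\Delta\mathbf W\mid\mathbf W\}^{\mathrm T}\,\nabla_{\mathbf W}E\{r\mid\mathbf W\}\ge0 .$$

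When all the rates are positive, equality holds exactly when the gradient vanishes. When they have a common value $\alpha$, we have $E\{\Delta\mathbf W\mid\mathbf W\}=\alpha\nabla_{\mathbf W}E\{r\mid\mathbf W\}$.

The proof, given in full in Appendix A.1, consists of dividing the identity

$$J(h)-J(0)=E\sum_\xi\,[R(\xi)-b]\,[g_h(\xi)-g_0(\xi)]\tag{2}$$

by $h$ and letting $h\to0$.

Conditions (a)–(c) ask very little of the familiar units.

- **Finitely many inputs and outputs.** If $g_i$ is differentiable, its difference quotients are bounded near $h=0$. It is then enough that $b$ and each $R(\xi)$ have finite means.
- **Bernoulli-logistic units with arbitrary inputs.** Here $|g_h-g_0|\le|h||x_j|/4$ and $|e|\le|x_j|$. It is enough that $(|R(0)|+|R(1)|+|b|)(1+|x_j|)$ have a finite mean.
- **Gaussian units with adaptable $\mu$ and $\sigma>0$.** Near $h=0$ we have $|\partial g_h(\xi)/\partial h|\le C\exp(-c\xi^2)$ for some $C,c>0$. It is enough that $b$ have a finite mean and that $E|R(\xi)|$ be bounded by a polynomial in $\xi$.

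Condition (c) cannot simply be dropped, as Section 6.2 shows. Its only role is to justify one limit, and any other justification serves equally well (see Note 2).

## 5. The theorem for episodic REINFORCE algorithms

Now let the network, which may contain loops, run with fixed weights for $k$ steps and then receive one reinforcement $r$. Write $\mathbf x^i(t)$ for the input from which $y_i(t)$ is drawn, and $e_{ij}(t)$ for the eligibility of that draw. An *episodic REINFORCE algorithm* uses

$$\Delta w_{ij}=\alpha_{ij}(r-b_{ij})\sum_{t=1}^k e_{ij}(t).$$

The rate $\alpha_{ij}\ge0$ is determined by $\mathbf w^i$ and the episode number. For each $t$ separately, $b_{ij}$ is conditionally independent of $y_i(t)$ given $\mathbf W$ and $\mathbf x^i(t)$. This is the hypothesis used in Williams's proof.

We assume (a)–(c) for the unit's whole output sequence with zero baseline, and for each single draw with zero reinforcement. For differentiable units with finitely many inputs and outputs, this again requires only finite means.

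**Theorem 2.** All three conclusions of Theorem 1 hold for every episodic REINFORCE algorithm.

The proof is in Appendix A.2.

## 6. Comparison with other proofs

### 6.1. What is saved

The usual proof establishes the two identities

$$E\{r\,e(y)\}=J'(0)\qquad\text{and}\qquad E\{b\,e(y)\}=0\tag{3}$$

and subtracts one from the other. All three proofs in the table below end with the same sum of squares, so we count only the work before that point.

| Proof of Theorem 1 | Intermediate results | Exchanges of a limit with summation |
|---|---|---|
| Williams (1992) | 5 | 3 |
| Usual proof, through (3) | 2 | 2 |
| Appendix A.1 | 1 | 1 |

Our one calculation has essentially the length of the usual calculation of the first identity in (3). The lemma that the eligibility has mean zero is not needed, and neither is a factorization of the network's joint distribution or a conditional value function. Since the usual proof is already short, the saving is modest in absolute terms. For finite sums, where exchanges need no justification, it is a saving of algebra only.

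### 6.2. A unit for which the usual proof fails

One might suspect that the identities (3) are still present in our argument in disguise. The following example shows that they are not.

**Proposition 1.** Let a single unit without input draw $y$ uniformly from $[0,w]$, let $r=y$, and take $w=1$.

1. With $b=1$, conditions (a)–(c) hold, so Theorem 1 applies, but both identities in (3) are false.
2. With $b=0$, conditions (a) and (b) hold, but for any positive rate the mean update points against the gradient.

The second part is a familiar example of bias (Mohamed, Rosca, Figurnov, & Mnih, 2020). Both parts are verified in Appendix B.

### 6.3. Sources of the ideas

Representation (1), which fixes the noise of all other units and sums over the outputs of one, is taken from Tokui and Sato (2016), who use it to build a low-variance estimator. Bengio, Léonard, and Courville (2013) use a related device for binary units. Tokui and Sato handle the baseline through the second identity in (3).

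Schulman et al. (2015, Section 4) subtract a *constant* baseline before differentiating, for a single random variable. For general baselines in networks they too use (3). Sutton and Barto (2018, Sections 2.8 and 13.4) put the baseline inside the sum over outputs, but they do so after differentiating, on the ground that the derivatives sum to zero.

Equation (2) is a one-step form of the performance-difference identities of Kakade and Langford (2002) and Cao (2007), and deriving gradients from such identities is a central theme of Cao's book. Tang and Abbeel (2010) also start from a finite change of parameters. They use importance sampling, which requires $g_h$ to vanish wherever $g_0$ does, whereas (2) does not.

Our contribution is limited to combining these ideas so that a single limit proves Theorem 1 for every baseline it allows.

## 7. Conclusion

The gradient-following property of REINFORCE is the limiting form of identity (2). Inserting the baseline before the limit removes one of the two parts of the usual proof, and leaves a domination condition only on the offset reinforcement $R-b$. The claim of greater simplicity concerns the main result, Theorem 1. For Theorem 2 we treat reinforcement and baseline separately, and the argument is comparable to the usual one based on trajectories.

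## Notes

1. Describing a trial by independent random numbers loses no generality. Each real-valued draw can be made by applying its conditional quantile function to a fresh uniform number, and vectors can be drawn one coordinate at a time. The baseline can then be drawn last, from its conditional distribution given the trial. This preserves the joint distribution of everything in the theorems. We do not assume that $b$ is a function of $u$.

2. Under (a) and (b) alone, the other steps in the proof of Lemma 1 give
$$\frac{J(h)-J(0)}h-E\{(r-b)e(y)\}=E\sum_\xi[R(\xi)-b]\left[\frac{g_h(\xi)-g_0(\xi)}h-e(\xi)g_0(\xi)\right].$$
Thus the one exchange made in the proof is valid if and only if $(r-b)e(y)$ is an unbiased estimate of $J'(0)$.

## Appendix A

Beyond elementary properties of expectation, we use only dominated convergence: if functions converge almost everywhere and are bounded in absolute value by one integrable function, then their integrals converge to the integral of the limit.

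### A.1. Proof of Theorem 1

**Lemma 1.** Let $u$ determine $x$ and $R$, and let $x$ determine the mass functions or densities $g_h$. Suppose that $y$ has distribution $g_0$ both given $u$ and given $(x,b)$. Put $r=R(y)$, define $J$ by (1), and assume (a)–(c). Then

$$J'(0)=E\{(r-b)\,e(y)\}.$$

*Proof.* As $h\to0$,

$$\begin{aligned}
\frac{J(h)-J(0)}h&=E\sum_\xi[R(\xi)-b]\,\frac{g_h(\xi)-g_0(\xi)}h\\
&\longrightarrow E\sum_\xi[R(\xi)-b]\,e(\xi)\,g_0(\xi)\\
&=E\{(r-b)\,e(y)\}.
\end{aligned}$$

The first line follows from (1), because $g_h$ and $g_0$ both sum to $1$.

The second is dominated convergence, by (b) and (c). The difference quotient tends to $e(\xi)g_0(\xi)$ by the definition of $e$ if $g_0(\xi)>0$. It also does so if $g_0(\xi)=0$, since a derivative vanishes at a minimum.

The third holds for the $R$ term by conditioning on $u$, and for the $b$ term by conditioning on $(x,b)$. Both terms are absolutely integrable by (a). ∎

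*Proof of Theorem 1.* The output $y$ has distribution $g_0$ given $u$ by construction, and given $(x,b)$ by the hypothesis on the baseline. Write $d_{ij}=\partial E\{r\mid\mathbf W\}/\partial w_{ij}$. Since $\alpha_{ij}$ is a constant given $\mathbf W$, Lemma 1 yields

$$E\{\Delta w_{ij}\mid\mathbf W\}=\alpha_{ij}d_{ij}.$$

This gives the last assertion. The inner product equals $\sum_{i,j}\alpha_{ij}d_{ij}^2$, which gives the other two. ∎

### A.2. Proof of Theorem 2

Fix $w_{ij}$, and let $u$ list all random numbers used in the episode except those of unit $i$. Suppose this unit is made to emit the sequence $\xi=(\xi_1,\dots,\xi_k)$. Then $u$ and $\xi_1,\dots,\xi_{t-1}$ determine its input $x_t$ at step $t$, and $u$ and $\xi$ determine the reinforcement $R(\xi)$. Neither dependence involves $w_{ij}$.

When the unit runs freely with $h$ added to $w_{ij}$, its output sequence has, given $u$, the mass function or density

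$$G_h(\xi)=\prod_{t=1}^k g_h(\xi_t\mid x_t),$$

where we now display the input in $g_h$. Hence (1) holds with $G_h$ in place of $g_h$. At the sequence actually emitted, the logarithmic derivative of $G_h$ at $h=0$ is $\sum_t e_{ij}(t)$. Lemma 1, applied to $G_h$ with $x=u$ and $b=0$, gives

$$E\Big\{r\sum_t e_{ij}(t)\Big\}=d_{ij}.$$

Applied to the single draw at step $t$, with $u=x=\mathbf x^i(t)$ and $R=0$, it gives $E\{b_{ij}e_{ij}(t)\}=0$. Therefore $E\{\Delta w_{ij}\mid\mathbf W\}=\alpha_{ij}d_{ij}$, and the three conclusions follow as in A.1. ∎

## Appendix B

*Proof of Proposition 1.* The density $g_h$ equals $1/(1+h)$ on $[0,1+h]$ and $0$ elsewhere. It is differentiable at $h=0$ for every $\xi\ne1$, and $e(y)=-1$ almost surely. Thus (a) and (b) hold for any constant $b$. Since $J(h)=(1+h)/2$,

$$J'(0)=\tfrac12,\qquad E\{r\,e(y)\}=-\tfrac12,\qquad E\{b\,e(y)\}=-b.$$

For $b=0$ the mean update is $-\alpha/2$, which proves part 2. For $b=1$ both identities in (3) fail, and it remains to check (c). Let $|h|\le\frac12$.

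- If $0\le\xi<\min(1,1+h)$, then $|\xi-1|\le1$ and $|g_h(\xi)-g_0(\xi)|\le2|h|$.
- If $\xi$ lies in the closed interval between $1$ and $1+h$, then $|\xi-1|\le|h|$ and $|g_h(\xi)-g_0(\xi)|\le2$.
- Elsewhere both densities vanish.

So (c) holds with $M=2$ on $[0,\frac32]$ and $M=0$ elsewhere. ∎

## References

Bengio, Y., Léonard, N., & Courville, A. (2013). *Estimating or propagating gradients through stochastic neurons for conditional computation.* arXiv:1308.3432.

Cao, X.-R. (2007). *Stochastic learning and optimization: A sensitivity-based approach.* New York: Springer.

Glynn, P.W. (1990). Likelihood ratio gradient estimation for stochastic systems. *Communications of the ACM*, 33(10), 75–84.

Han, S. & Hu, Z. (2026). *Baselines and score centering in policy gradient estimation.* arXiv:2610.22263.

Kakade, S. & Langford, J. (2002). Approximately optimal approximate reinforcement learning. *Proceedings of the Nineteenth International Conference on Machine Learning* (pp. 267–274).

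Mohamed, S., Rosca, M., Figurnov, M., & Mnih, A. (2020). Monte Carlo gradient estimation in machine learning. *Journal of Machine Learning Research*, 21. arXiv:1906.10652.

Schulman, J., Heess, N., Weber, T., & Abbeel, P. (2015). Gradient estimation using stochastic computation graphs. *Advances in Neural Information Processing Systems*, 28. arXiv:1506.05254.

Sutton, R.S. & Barto, A.G. (2018). *Reinforcement learning: An introduction* (2nd ed.). Cambridge, MA: MIT Press.

Tang, J. & Abbeel, P. (2010). On a connection between importance sampling and the likelihood ratio policy gradient. *Advances in Neural Information Processing Systems*, 23.

Tokui, S. & Sato, I. (2016). *Reparameterization trick for discrete variables.* arXiv:1611.01239.

Williams, R.J. (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*, 8, 229–256.

Young, K. (2020). *Hindsight network credit assignment.* arXiv:2011.12351.
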